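# The worst-case size of the cross-MMD test: sharp small-level asymptotics without moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-MMD test of Shekhar, Kim and Ramdas replaces permutations by the upper Gaussian $\alpha$-quantile $z$. Its validity rests on moment conditions that the permutation test does not need. We drop these conditions and study the worst-case asymptotic size $A(\alpha)$ over all distributions and kernels. For equal sample sizes, and kernels chosen without the half of the data used for testing, we prove that $\alpha<A(\alpha)\le 3.18\alpha$ for every $\alpha<1/2$, and that
$$A(\alpha)=\alpha\Big(1+\frac{3+o(1)}{\pi^2z^2}\,e^{-\pi^2z^2}\Big)=\alpha+\alpha^{1+2\pi^2+o(1)}\qquad(\alpha\to0).$$
The same formula holds for Student's balanced two-sample $t$-test under an arbitrary common distribution. If the kernel may be tuned on the pooled unlabelled data, the worst case becomes $\alpha(1+(3+o(1))/z^2)$. In that setting the size is also at most $\alpha(1+o(1))$ whenever $\alpha\to0$ with $\log(1/\alpha)=o(\sqrt n)$. Balance is necessary: for unequal limiting sample proportions, the worst case is $\alpha^{\kappa+o(1)}$ with an explicit $\kappa<1$.

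## 1 Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent, and consider testing $H_0:P=Q$. The kernel-MMD test (Gretton et al., 2012) is usually calibrated by permutations. This is expensive, but it controls the type-I error for every distribution and every kernel.

Shekhar, Kim and Ramdas (2022) avoid permutations by splitting each sample in two. The second parts produce a witness function, and the first parts are used for a $t$-test on that witness. They prove a standard Gaussian null limit under conditions such as
$$\frac{\mathbb E[\bar k_n(X_1,X_2)^4]}{\mathbb E[\bar k_n(X_1,X_2)^2]^2}\Big(\frac1n+\frac1m\Big)\to0,$$
where $\bar k_n$ is the centered kernel. Such conditions involve the unknown $P$. Contrary to a remark in that paper, they do not follow from boundedness of the kernels, because the denominator can tend to zero. They also do not cover kernels chosen from the data, as in the median heuristic.

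Without conditions of this kind the Gaussian limit can fail. What a user needs, however, is control of the rejection probability. We therefore ask how much of the permutation test's validity is lost by using a Gaussian threshold.

For balanced samples and small levels, the loss is strictly positive and extremely small. The size exceeds $\alpha$ by about $\alpha^{20.7}$, and we determine this excess up to a factor $1+o(1)$. Heavy tails, rare events, narrow bandwidths and high dimension are all covered.

**Paper outline.** Section 1.1 summarizes the results and Section 1.2 reviews earlier work. Section 2 states the theorems, and Section 3 gives two examples at conventional levels. The proofs are in the appendices.

### 1.1 Overview of our main results

Write $\bar\Phi$ for the standard Gaussian tail and $\varphi$ for its density, and define $z$ by $\bar\Phi(z)=\alpha$. We take the supremum over distributions and kernels at each $n$, then let $n\to\infty$, and then let $\alpha\to0$.

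| Samples | Choice of kernel | Worst-case size |
|---|---|---|
| balanced | independent of the testing half | $\alpha\big(1+(3+o(1))\,e^{-\pi^2z^2}/(\pi^2z^2)\big)$ |
| balanced | may also use the pooled unlabelled data | $\alpha\big(1+(3+o(1))/z^2\big)$ |
| proportions $p\neq1-p$ | either | $\alpha^{\kappa(p)+o(1)}$, with $\kappa(p)<1$ |

These are Theorems 1, 4 and 6. Theorem 4 also contains a finite-sample bound in which $\alpha$ may decrease with $n$. The first two rows come from sharp extremal results for self-normalized symmetric Poisson sums (Theorem 2) and for Rademacher sums (Theorem 5).

### 1.2 Comparisons to related work

**Tests on a learned witness.** Gaussian calibration of split statistics is studied by Kim and Ramdas (2024), Kübler et al. (2022), Shekhar et al. (2022), Lee, Shekhar and Kim (2026), and Wang (2026, Appendix E). These works give conditions for a central limit theorem. Gerber, Han and Polyanskiy (2023) control the errors of classifier-accuracy tests by concentration inequalities. Our results concern the unmodified Gaussian threshold, including cases where no central limit theorem holds.

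**Robustness of the $t$-test.** Uniformly valid inference on an unrestricted mean is impossible (Bahadur and Savage, 1956). Under symmetry, the $t$-test has long been regarded as conservative for heavy tails (Efron, 1969; Benjamini, 1983). Bakirov and Székely (2006) prove this at small levels for Gaussian scale mixtures. Limit laws for a fixed distribution are studied by Logan et al. (1973) and by Giné, Götze and Mason (1997).

The closest negative result is due to Romano (2004), who shows that the one-sample test is not uniformly asymptotically valid over symmetric distributions. Corollary 3 determines the magnitude of that failure at small levels.

**Rademacher tails.** The closest positive results bound the tail of a normalized Rademacher sum by $3.18\,\bar\Phi(z)$ (Bentkus and Dzindzalieva, 2015) and by $(1+O(1/z))\bar\Phi(z)$ (Pinelis, 2012). The latter settled a conjecture of Efron. Theorem 5 replaces its $O(1/z)$ by the sharp term $(3+o(1))/z^2$. Theorem 2 shows that for large i.i.d. samples the excess is smaller by a further factor $e^{-\pi^2z^2}/\pi^2$. An argument that bounds the tail separately for each vector of magnitudes cannot detect this factor.

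**Moderate deviations.** Cramér-type theorems for studentized statistics (Jing, Shao and Wang, 2003; Chang, Shao and Zhou, 2016) give two-sided relative errors under moment conditions, typically for $z=o(n^{1/6})$. Theorem 4 gives the upper bound for $z\to\infty$ with $z=o(n^{1/4})$, and assumes no moments. We borrow the linearization and change of measure of Jing, Shao and Wang.

## 2 The worst-case size of the cross-MMD test

Split the samples into first parts of sizes $n_1,m_1$ and second parts of sizes $n_2,m_2$. Unless stated otherwise, $n_1=\lfloor n/2\rfloor$ and $m_1=\lfloor m/2\rfloor$. For a positive definite kernel $k$, the witness is
$$f=\frac1{n_2}\sum_{i>n_1}k(X_i,\cdot)-\frac1{m_2}\sum_{j>m_1}k(Y_j,\cdot).$$
Let $\bar f_X,\hat\sigma_X^2$ be the empirical mean and variance, with divisor $n_1$, of $f(X_1),\dots,f(X_{n_1})$. Define $\bar f_Y,\hat\sigma_Y^2$ likewise. The test rejects when
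$$T:=\frac{\bar f_X-\bar f_Y}{(\hat\sigma_X^2/n_1+\hat\sigma_Y^2/m_1)^{1/2}}\ge z .$$
Throughout, $0/0=0$, and a nonzero number divided by zero is $\pm\infty$.

We consider two ways of choosing the kernel.

- A *held-out rule* chooses $k$ as a measurable function of the second parts. This includes every deterministic sequence $k_n$.
- A *pooled rule* may also use the $n_1+m_1$ points of the first parts, provided that it is symmetric in them. This includes the median heuristic.

For $m=n$, define
$$A(\alpha)=\limsup_{n\to\infty}\ \sup\ \mathbb P(T\ge z),$$
where the supremum is over all sample spaces, all $P=Q$ and all held-out rules. Define $A^{\rm pool}(\alpha)$ in the same way with pooled rules.

### 2.1 Balanced samples and held-out kernels

**Theorem 1.**

(a) For every $\alpha\in(0,1/2)$, we have $\alpha<A(\alpha)\le A^{\rm pool}(\alpha)\le3.18\,\alpha$.

(b) As $\alpha\to0$,
$$A(\alpha)=\alpha\Big(1+\frac{3+o(1)}{\pi^2z^2}\,e^{-\pi^2z^2}\Big).$$

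The lower bounds already hold for the kernel $e^{-(u-v)^2}$ on $\mathbb R$. The upper bounds on $A$ hold for any measurable witness computed from the second parts, and for any $n_2,m_2$, provided that $n_1=m_1\to\infty$.

The main ingredient is the following. Let $\mu$ be a finite symmetric measure on $\mathbb R\setminus\{0\}$, and let $(w_i)$ be the points of a Poisson process with intensity $\mu$. Put $R_\mu=\sum_iw_i/(\sum_iw_i^2)^{1/2}$.

**Theorem 2.** As $x\to\infty$,
$$\sup_\mu\mathbb P(R_\mu\ge x)=\bar\Phi(x)\Big(1+\frac{3+o(1)}{\pi^2x^2}\,e^{-\pi^2x^2}\Big).$$
The same expansion holds for the supremum of $\mathbb P(R_\mu>x)$ over measures supported on $\{-1,1\}$.

To see where the formula comes from, take about $a^{-2}$ jumps of size $\pm a$. Self-normalization lowers the tail by a relative amount $x^4a^2/12$. Discreteness can raise it by a relative amount of order $xa$. However, the number of jumps is random, so the threshold fluctuates with a standard deviation of $x/2$ lattice steps. This damps the gain from discreteness to $xa\,e^{-\pi^2x^2/2}/\pi$, and optimizing over $a$ gives the formula. The work lies in proving that no other measure does better, whatever mixture of scales it contains.

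**Corollary 3.** The statements about $A(\alpha)$ in Theorem 1(a) and (b) also hold for the worst-case asymptotic size of

- Student's one-sided two-sample $t$-test with equal group sizes, over all $P=Q$ on $\mathbb R$;
- Student's one-sided one-sample $t$-test, over all distributions symmetric about zero.

### 2.2 Kernels chosen from the pooled data

**Theorem 4.** There are absolute constants $c,C>0$ and a function $\epsilon(z)\to0$ as $z\to\infty$ with the following property. If $n_1=m_1=r$, $z\ge2$ and $z^4\le cr$, then for every $P=Q$ and every pooled rule,
$$\mathbb P(T\ge z)\le\alpha\Big(1+\frac{3+\epsilon(z)}{z^2}+C\Big(\frac{z^4}{r}\Big)^{1/6}\Big).$$
Moreover, $A^{\rm pool}(\alpha)=\alpha\big(1+(3+o(1))/z^2\big)$ as $\alpha\to0$.

In particular, the size is at most $\alpha(1+o(1))$ whenever $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt r)$. This covers the small levels used in multiple testing. The range cannot be enlarged. For Gaussian data on $\mathbb R$ and the linear kernel, $T$ has density proportional to $(1+t^2/(2r))^{-(2r-1)/2}$. Its size divided by $\alpha$ therefore tends to $e^{\gamma/8}$ when $z^4/r\to\gamma$.

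The underlying inequality concerns independent uniform signs $\varepsilon_i$.

**Theorem 5.** Let $(a_i)$ range over finite real sequences with $\sum a_i^2=1$.

(a) There are absolute constants $c,C,x_0>0$ such that, for $x\ge x_0$,
$$\mathbb P\Big(\sum\varepsilon_ia_i\ge x\Big)\le\bar\Phi(x)\Big(1+\frac C{x^2}-c\min\Big\{1,\;x^4\sum a_i^4\Big\}\Big).$$

(b) As $x\to\infty$, $\sup_{(a_i)}\mathbb P(\sum\varepsilon_ia_i\ge x)=\bar\Phi(x)\big(1+(3+o(1))/x^2\big)$. The lower bound holds with equal coefficients and with $>x$ in place of $\ge x$.

### 2.3 Unbalanced samples

Fix a sequence $m=m_n$ with $n/(n+m)\to p\in(0,1)$, and define $A_p(\alpha)$ and $A_p^{\rm pool}(\alpha)$ along it as before. Put $q=1-p$ and
$$v(u)=q^2u+p^2(1-u),\qquad \kappa(p)=\inf_{u\in[0,1]\setminus\{p\}}\frac{2\,v(u)\,\mathrm{kl}(u,p)}{(u-p)^2},$$
where $\mathrm{kl}(u,p)=u\log\frac up+(1-u)\log\frac{1-u}q$.

**Theorem 6.** For fixed $p$, both $A_p(\alpha)$ and $A_p^{\rm pool}(\alpha)$ equal $\alpha^{\kappa(p)+o(1)}$ as $\alpha\to0$. We have $0<\kappa(p)\le1$, with equality if and only if $p=1/2$. Also, $\kappa(p)\le2\log(1/\max\{p,q\})$.

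This gives a reason to split unequal samples asymmetrically. Take $n_1=m_1=\lfloor\min\{n,m\}/2\rfloor$ and use the surplus observations to build the witness. The upper bounds of Theorems 1 and 4 then apply for any ratio $n/m$.

## 3 Examples at conventional levels

Both examples are closed-form evaluations of limits derived in Appendices D and E.

**Unbalanced samples.** Let $m=10n$ and $\alpha=0.05$, and use the Gaussian kernel. Let $P$ be Bernoulli with mean $1/n$. The numbers of ones in the four parts converge to independent Poisson variables, with mean $1/2$ in each part of $X$ and mean $5$ in each part of $Y$.

Suppose that $X$ contains no ones, the second part of $Y$ contains at least one, and its first part contains at least three. The limiting statistic is then at least $\sqrt3>z$. Hence the asymptotic size is at least
$$e^{-1}(1-e^{-5})(1-18.5\,e^{-5})>0.31 .$$
With $n_1=m_1$, the same nominal level gives asymptotic size at most $0.16$ for every distribution and kernel.

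**Balanced samples.** The expansion in Theorem 1(b) should not be used as a numerical bound at moderate levels. At $\alpha=0.042$ we have $z<\sqrt3$. Taking $\mu=2\delta_1+2\delta_{-1}$ and counting only outcomes with three to seven points gives $A(0.042)>0.046$.

## 4 Conclusion and future work

With balanced testing halves, the Gaussian threshold of the cross-MMD test has size at most $\alpha(1+o(1))$ at small levels in large samples, with no condition on the distribution or the kernel. We have determined the leading term of the excess for held-out and for pooled kernels, and the polynomial loss caused by imbalance.

We have not determined $A(0.05)$, and our remainder terms are not numerically explicit. A second open question is whether the median heuristic itself behaves like a held-out rule or like the worst pooled rule.

## Appendix A. Background

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $Z\sim N(0,1)$. In Appendices B and C, $x$ is large, and all $O$ and $o$ terms are uniform in the coefficients or the measure. Put $\rho(u)=u^2/2-\log\cosh u$. This function is even, increases on $[0,\infty)$, and equals $u^4/12+O(u^6)$ near zero.

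**Fact 7** (Bentkus and Dzindzalieva, 2015; Pinelis, 2012). If $\sum a_i^2=1$ and $x>0$, then
$$\mathbb P\Big(\sum\varepsilon_ia_i\ge x\Big)\le\bar\Phi(x)\min\{3.18,\,1+15/x\}.$$

**Fact 8** (Graham and Vaaler, 1981). Let $x,\Lambda>0$ and $h(u)=e^{-xu}\mathbf 1\{u\ge0\}$. There are continuous integrable functions $H_-\le h\le H_+$ whose Fourier transforms $\int H_\pm(u)e^{-itu}du$ vanish outside $[-\Lambda,\Lambda]$, and which satisfy
$$\int|H_\pm-h|\le e_\Lambda:=\frac\pi\Lambda+\frac{\pi^2x}{3\Lambda^2}.$$
For $\Lambda=2\pi$ the exact errors are $(1-e^{-x})^{-1}-x^{-1}$ and $x^{-1}-(e^x-1)^{-1}$. The general case follows by scaling.

**Fact 9** (Esseen, 1966). If $Y$ has characteristic function $\chi$, then for every $\Lambda>0$ and every interval $\mathcal I$,
$$\mathbb P(Y\in\mathcal I)\le C\big(|\mathcal I|+1/\Lambda\big)\int_{-\Lambda}^\Lambda|\chi(t)|\,dt .$$

**Fact 10** (Esseen, 1945). Let $\langle u\rangle=u-\lfloor u\rfloor-1/2$. For fixed $x$, as $N\to\infty$,
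$$\mathbb P(\varepsilon_1+\dots+\varepsilon_N>x\sqrt N)=\bar\Phi(x)+\frac{2\varphi(x)}{\sqrt N}\Big\langle\frac{N+x\sqrt N}2\Big\rangle+o(N^{-1/2}).$$

**Change of measure.** Let $U$ have finite moment generating function $M$. Let $\tilde{\mathbb P}$ have density $e^{xU}/M(x)$ with respect to $\mathbb P$, and define
$$e^{-g}=M(x)e^{-x^2/2},\qquad\chi(t)=\tilde{\mathbb E}e^{it(U-x)},\qquad b_x=e^{x^2/2}\bar\Phi(x)=\frac{1+o(1)}{x\sqrt{2\pi}}.$$
For every event $\mathcal E$,
$$\mathbb P(\mathcal E)/\bar\Phi(x)=e^{-g}\,b_x^{-1}\,\tilde{\mathbb E}\big[e^{-x(U-x)};\mathcal E\big].\tag{1}$$

**Lemma 11.** For $\Lambda>0$, put
$$I=\frac1{2\pi b_x}\int_{-\Lambda}^\Lambda\frac{\chi(t)-e^{-t^2/2}}{x+it}\,dt,\qquad J=\int_{-\Lambda}^\Lambda|\chi(t)-e^{-t^2/2}|\,dt,\qquad\Gamma=\frac{e_\Lambda(1+J)}{b_x\sqrt{2\pi}}.$$
Then
$$e^{-g}(1+I-\Gamma)\le\frac{\mathbb P(U>x)}{\bar\Phi(x)}\le\frac{\mathbb P(U\ge x)}{\bar\Phi(x)}\le e^{-g}(1+I+\Gamma).$$

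*Proof.* Continuity gives $H_-(0)\le0$. So for both events, the expectation in (1) lies between $\tilde{\mathbb E}H_-(U-x)$ and $\tilde{\mathbb E}H_+(U-x)$. Fourier inversion gives
$$\tilde{\mathbb E}H_\pm(U-x)=\mathbb EH_\pm(Z)+\frac1{2\pi}\int_{-\Lambda}^\Lambda\hat H_\pm(t)\big(\chi(t)-e^{-t^2/2}\big)dt .$$
Since $\mathbb Eh(Z)=b_x$ and $\hat h(t)=1/(x+it)$, Fact 8 yields $|\mathbb EH_\pm(Z)-b_x|\le e_\Lambda/\sqrt{2\pi}$ and $|\hat H_\pm(t)-1/(x+it)|\le e_\Lambda$. ∎

We also use the inequality $|e^u-e^{u'}|\le|u-u'|\max\{|e^u|,|e^{u'}|\}$ for complex $u,u'$.

## Appendix B. Rademacher sums (Theorem 5)

Let $U=\sum\varepsilon_ia_i$, $L=\sum a_i^4$ and $y=x^4L$.

**Step 1: a large coefficient.** Suppose that $a=\max|a_i|$ satisfies $u:=xa>1/2$. We may assume $a<1$, since otherwise the tail probability is zero. As in Bobkov, Götze and Houdré (2001), condition on the corresponding sign. The remaining normalized sum must then reach $x_\pm=(x\pm a)/\sqrt{1-a^2}$, and
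$$x_\pm^2=x^2-1+\frac{(u\pm1)^2}{1-a^2}\ge x^2+u^2\pm2u\ge x^2-1 .$$
Fact 7 and Mills' ratio give
$$\mathbb P(U\ge x)/\bar\Phi(x)\le(1+C/x)\,e^{-u^2/2}\cosh u\le(1+C/x)\,e^{-\rho(1/2)}\le1-c .$$
Both upper bounds hold in this case.

**Step 2: small coefficients.** Suppose now that $x\max|a_i|\le1/2$. Then $L\le1/(4x^2)$ and $g=\sum\rho(xa_i)\ge cy$. Fix $\eta\in(0,1/2]$ and take $\Lambda=(1-\eta)\pi/\sqrt L\ge\pi x$.

By Markov's inequality, the indices with $a_i^2\le L/(1-\eta)$ carry at least $\eta$ of the sum $\sum a_i^2$. For these indices and $|t|\le\Lambda$ we have $|ta_i|\le\pi\sqrt{1-\eta}$. Hence, for some $c_\eta\in(0,1/2]$,
$$|\chi(t)|^2=\prod_i\Big(1-\frac{\sin^2(ta_i)}{\cosh^2(xa_i)}\Big)\le e^{-2c_\eta t^2}\qquad(|t|\le\Lambda).$$
When $|t|\max|a_i|\le1/2$, we have
$$\log\chi(t)+t^2/2=-\sum_i\big[\rho((x+it)a_i)-\rho(xa_i)\big].$$
Since $\rho'(u)=O(|u|^3)$ on the complex unit disc, it follows that
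$$|\chi(t)-e^{-t^2/2}|\le C|t|(x+|t|)^3L\,e^{-c_\eta t^2}.$$
For the other $t\in[-\Lambda,\Lambda]$ this bound holds because $16t^4L\ge1$. Thus $J\le C_\eta y/x$ and $|I|\le CJ$.

Also $xe_\Lambda\le C$ and $xe_\Lambda=\sqrt y/((1-\eta)x)+O(y/x^2)$. Lemma 11 therefore gives
$$\log\frac{\mathbb P(U\ge x)}{\bar\Phi(x)}\le-g+\frac{C_\eta y}x+\frac{(1+o(1))\sqrt y}{(1-\eta)x}.\tag{2}$$
For $\eta=1/2$ the right side is at most $-cy+C/x^2$, which proves (a).

It also shows that the ratio can exceed one only if $y\le C/x^2$. In that case $\max(xa_i)^4\le y\to0$, so $g=(1+o(1))y/12$. Maximizing (2) over $y$ gives $(3+o(1))/((1-\eta)^2x^2)$. Since $\eta$ is arbitrary, the upper bound in (b) follows.

**Step 3: the lower bound.** Let $j$ be an even integer with $j=x^4/6+O(1)$, and let $\ell$ be the largest even integer with $x\sqrt\ell<j$. Take $\ell$ coefficients equal to $a=\ell^{-1/2}=(6+o(1))/x^3$. The sum lives on a lattice of spacing $2a$, which contains the point $u_0=ja\in(x,x+O(x^{-5})]$.

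For lattice points $u\in[x,x+2]$, Stirling's formula gives
$$\mathbb P(U=u)=2a\varphi(u)\exp\big(-a^2u^4/12+O(x^{-4})\big)=2a\varphi(u)\Big(1-\frac{3+o(1)}{x^2}\Big).$$
Since $\varphi$ is convex on $[1,\infty)$, the trapezoidal rule gives
$$\sum_{i\ge0}2a\varphi(u_0+2ai)\ge\bar\Phi(u_0)+a\varphi(u_0)=\bar\Phi(x)\Big(1+\frac{6+o(1)}{x^2}\Big).$$
The terms beyond $x+2$ total at most $e^{-x}\bar\Phi(x)$. Multiplying the two estimates completes the proof. ∎

## Appendix C. Self-normalized Poisson sums (Theorem 2)

Write $S=\sum w_i$, $V^2=\sum w_i^2$ and $R=S/V$. Step 1 removes large jumps. Steps 2 and 3 express the tail through a single Fourier integral. Step 4 shows that at most one short interval of frequencies contributes to it. Step 5 gives the matching example.

### Step 1: reduction to small jumps

We claim that it suffices to prove the upper bound when
$$\operatorname{supp}\mu\subset[-2/x,2/x],\qquad\int w^2d\mu=1,\qquad L:=\int w^4d\mu\le x^{-5}.\tag{3}$$
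Given the magnitudes $|w_i|$, the signs are independent and uniform. So Theorem 5(a) applies conditionally, with $a_i=|w_i|/V$.

If $\mu(\mathbb R)\le x^2$, call every point large. Otherwise, use scale invariance to arrange that $\int\min\{x^2w^2,1\}d\mu=x^2$, and call a point large if $|w|>1/x$. Let $N$ count the large points, and put $W=N+x^2\sum_{\rm small}w_i^2$.

Since $\mathbb E[N\mid N\ge1]\le1+\mathbb EN$, we have $\mathbb E[W\mid N\ge1]\le2x^2$. On $\{N\ge1\}$ we also have $V^2\le W\max w_i^2$. So, with conditional probability at least $1/2$, we have $x^4\sum w_i^4/V^4\ge1/16$. Theorem 5(a) yields
$$\mathbb P(R\ge x\mid N\ge1)\le(1-c)\bar\Phi(x).$$

This settles the case $\mu(\mathbb R)\le x^2$. It also settles the case $\mathbb EN\ge1$, because $\mathbb P(R\ge x\mid N=0)\le(1+C/x^2)\bar\Phi(x)$.

In the remaining case it suffices to bound $\mathbb P(R\ge x\mid N=0)$. This amounts to restricting $\mu$ to the small points. The restriction has second moment $1-\mathbb EN/x^2\ge1/4$, so rescaling gives the first two conditions of (3).

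Finally, suppose that $L>x^{-5}$. Then
$$\mathbb E\min\Big\{1,x^4\sum w_i^4\Big\}\ge1-\exp\Big(-\int(1-e^{-x^4w^4})d\mu\Big)\ge c/x ,$$
while $\mathbb P(V^2>2)\le L\le4/x^2$. Theorem 5(a) again gives $\mathbb P(R\ge x)\le\bar\Phi(x)$. We assume (3) from now on.

### Step 2: the tilted characteristic function

Put $\xi(w)=w-xw^2/2$ and $U=x/2+\sum\xi(w_i)$. Then
$$S-xV=U-x+\Delta,\qquad\Delta:=x(V-1)^2/2 .\tag{4}$$
By the symmetry of $\mu$, for complex $\zeta$,
$$\log M(\zeta)=\frac{\zeta^2}2+\int F(\zeta w,xw)\,d\mu,\qquad F(u,v)=e^{-uv/2}\cosh u-1-\frac{u^2}2+\frac{uv}2 .$$
In particular,
$$g=\int\big(1-e^{-\rho(xw)}\big)d\mu\ge cx^4L .\tag{5}$$
If $\operatorname{Re}u=v\in[-2,2]$, then $|\partial_uF(u,v)|\le C|u|^3$. For $|u|\le1$ this is Taylor's formula, and for $|u|>1$ the derivative is $O(|u|)$. Consequently, for all real $t$,
$$|\log\chi(t)+t^2/2|\le C|t|(x+|t|)^3L .\tag{6}$$

Under $\tilde{\mathbb P}$ the points form a Poisson process with intensity $\tilde\mu=e^{x\xi}\mu$. On the support we have $|\xi|\le2|w|$ and $e^{-4}\le e^{-2x|w|}\le e^{x\xi}\le e^{1/2}$. Define
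$$\Psi(t)=-\log|\chi(t)|=\int(1-\cos t\xi)\,d\tilde\mu=\tfrac12\|e^{it\xi}-1\|^2_{L^2(\tilde\mu)} .$$
Then $\Psi(t)\le Ct^2$, and $\sqrt\Psi$ is even and subadditive. We use subadditivity in the manner of Halász (1977). Set
$$\nu(dw)=w^2\mu(dw),\qquad a^2=\int_{w^2\le2L}w^4d\mu\in(0,L],\qquad\Lambda=\frac1{x^2L}\ge x^3 .$$
The measure $\nu$ is a probability measure. Two applications of Markov's inequality give $\nu(w^2\le2L)\ge1/2$ and then $\nu(|w|\le2a)\ge1/4$. If $|w|\le2a$ and $|t|\le1/a$, then $|t\xi|\le3$ and $|\xi|\ge|w|/2$. Hence
$$\Psi(t)\ge ct^2\qquad(|t|\le1/a).\tag{7}$$

The next bound expresses the smoothing effect of the random denominator. With $\theta=txw^2/2$, we have $\cos t\xi(w)+\cos t\xi(-w)=2\cos(tw)\cos\theta$. Pairing $w$ with $-w$ therefore gives
$$\Psi(t)\ge\int e^{-2x|w|}\big(1-|\cos(txw^2/2)|\big)d\mu .\tag{8}$$
If $w^2\le2L$ and $|t|\le\Lambda$, then $|\theta|\le1/x$. So
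$$\Psi(t)\ge ct^2x^2a^2\qquad(|t|\le\Lambda).\tag{9}$$

Consider a closed interval of length at most $1/a$, and let $s$ minimize $\Psi$ on it. For $t$ in the interval, subadditivity and (7) give $4\Psi(t)\ge\Psi(t-s)\ge c(t-s)^2$. So for each $\gamma>0$, the integral of $e^{-\gamma\Psi/2}$ over the interval is at most $C_\gamma$. Apply this to the intervals $[j/a,(j+1)/a]$, and use (9) for the other half of the exponent. Summing over $j$ gives
$$\int_{-\Lambda}^\Lambda e^{-\gamma\Psi}\le C_\gamma,\qquad\int_{1/a\le t\le\Lambda}e^{-\Psi}\le Ce^{-c_1x^2},\tag{10}$$
for an absolute constant $c_1\in(0,1]$.

### Step 3: removing the nonlinearity

We show that
$$\tilde{\mathbb E}\big[e^{-x(U-x)};\,-\Delta\le U-x<0\big]\le Cx^2L .\tag{11}$$
Let $D=V^2-1$, so that $\Delta\le\frac x2\min\{D^2,|D|\}$. We have
$$\tilde{\mathbb E}D=\int w^2\big(e^{-\rho(xw)}-1\big)d\mu=O(x^2L),\qquad\widetilde{\operatorname{Var}}(D)\le CL .$$

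Split the tilted process into two independent halves by fair coin flips. Let $D_j$ be the sum of squares in half $j$, minus $1/2$. Then $\tilde{\mathbb E}D_j^2\le CL$ and $\Delta\le2x\max\{D_1^2,D_2^2\}$.

Given half $j$, the variable $U$ has a characteristic function of modulus $e^{-\Psi/2}$. Fact 9 and (10) yield
$$\tilde{\mathbb P}(-\Delta\le U-x<0)\le\sum_{j=1}^2\tilde{\mathbb P}(-2xD_j^2\le U-x<0)\le C(xL+1/\Lambda)\le Cx^2L .$$

On $\{|D|\le1/x\}$ the weight in (11) is at most $e^{1/2}$. On the complement it is at most $e^{x^2|D|/2}\le Ce^{-x/2}(\cosh(x^2D)-1)$. Moreover,
$$\log\tilde{\mathbb E}e^{\pm x^2D}=\pm x^2\tilde{\mathbb E}D+\int\big(e^{\pm x^2w^2}-1\mp x^2w^2\big)d\tilde\mu=O(x^4L).$$
So the complement contributes at most $Ce^{-x/2}x^4L$. This proves (11).

By (4), we have $\{U>x\}\subset\{R>x\}$ and $\{R\ge x\}\subset\{U\ge x-\Delta\}$. We now combine (1), (11) and Lemma 11.

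- By (10), $J\le C$, so $\Gamma\le Cx/\Lambda=Cx^3L$.
- By (6) and (7), the frequencies $|t|\le1/a$ contribute $O(x^3L)$ to $I$.
- The Gaussian term on $|t|>1/a$ contributes $O(a^2)=O(L)$.

Therefore
$$\frac{\mathbb P(R\ge x)}{\bar\Phi(x)}=e^{-g}\big(1+I^*+O(x^3L)\big),\qquad I^*=\frac1{\pi b_x}\operatorname{Re}\int_{1/a\le t\le\Lambda}\frac{\chi(t)}{x+it}\,dt .\tag{12}$$
The same formula holds for $\mathbb P(R>x)$. By (5), the error term is $O(g/x)$.

### Step 4: there is at most one resonance

By (10), $|I^*|\le Cxa\,e^{-c_1x^2}$. In view of (5), the ratio (12) is at most one unless
$$L/a\le e^{-c_1x^2}.\tag{13}$$
Assume (13). Then $a\le\sqrt L\le L/a$ are all *negligible*, by which we mean smaller than every power of $1/x$.

By (9), we can fix an absolute constant $K>1$ such that $\Psi>5x^2$ on $[K/a,\Lambda]$. Condition (13) ensures that $K/a<\Lambda$. Call $t\in[1/a,\Lambda]$ *resonant* if $\Psi(t)\le5x^2$. By (7) and the choice of $K$, all resonant points lie in the open interval $(1/a,K/a)$.

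Using (10) with $\gamma=1/100$, the other points contribute at most
$$Cxa\,e^{-4.95x^2}\tag{14}$$
to $|I^*|$. Note that $4.95>\pi^2/2$.

If there are no resonant points, the logarithm of (12) is at most $-cx^4a^2+Cxa\,e^{-4.95x^2}\le Ce^{-9.9x^2}$. This is smaller than the claimed bound. So suppose that resonant points exist. We make two observations for $t\in[1/a,K/a]$.

**(i)** *If $\Psi(t)\le20x^2$, then $\nu(t|w|\le2\pi-x^{-3})$ is negligible.*

On this set, $|t\xi|\le2\pi-x^{-3}+Cxa\le2\pi-x^{-3}/2$ and $|\xi|\ge|w|/2$. Hence $1-\cos t\xi\ge cx^{-6}t^2w^2$ there, and the set has $\nu$-measure at most $Cx^8a^2$.

**(ii)** *The set $\mathcal G=\{w^2\le ax^{-4}\}$ has a complement of negligible $\nu$-measure, and*
$$\Psi(t)\ge\big(1-O(x^{-6})\big)\frac{x^2}8\int_{\mathcal G}(tw)^2d\nu .$$

Indeed, $\nu(\mathcal G^c)\le x^4L/a$. On $\mathcal G$, the quantity $x|w|$ is negligible and $txw^2\le Kx^{-3}$. The inequality then follows from (8).

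Together, (i) and (ii) show that every resonant $t$ satisfies
$$\Psi(t)\ge\pi^2x^2/2-O(1/x).\tag{15}$$

Now let $t<t'$ be resonant. Subadditivity gives $\Psi(t'-t)\le20x^2$. Suppose that $t'-t\ge1/a$. Applying (i) to both $t$ and $t'-t$ gives $t'|w|\ge4\pi-2x^{-3}$ outside a set of negligible $\nu$-measure. Then (ii) gives $\Psi(t')\ge(2\pi^2-o(1))x^2$, a contradiction. Therefore $t'-t<1/a$, and (7) implies $t'-t\le Cx$.

Let $s$ minimize $\Psi$ on $[1/a,\Lambda]$. It is resonant, hence interior, so $\Psi'(s)=0$. For $|t-s|\le Cx$, subadditivity gives $\Psi(t)=O(x^2)$. Also $\int\xi^2d\tilde\mu=1+O(x\int|w|^3d\mu)=1+O(x\sqrt L)$. By the Cauchy–Schwarz inequality,
$$\Psi''(t)=\int\xi^2\cos(t\xi)\,d\tilde\mu\ge\int\xi^2d\tilde\mu-\Big(2\Psi(t)\int\xi^4d\tilde\mu\Big)^{1/2}=1-O(x\sqrt L).$$

Put $\omega=e^{-\pi^2x^2/2}$ and $a_*=2\pi/s$, which is of the same order as $a$. By (15) and Taylor's formula, the integral of $|\chi|$ over the resonant set is at most $(1+o(1))\sqrt{2\pi}\,\omega$. On that set, $|x+it|=(1+o(1))s$. With (14), this gives
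$$|I^*|\le(1+o(1))\,xa_*\omega/\pi .$$
Observation (i) at $t=s$, together with the formula for $g$ in (5), gives
$$g\ge(1-o(1))\frac{x^4}{12}\int_{\mathcal G}w^2d\nu\ge(1-o(1))\frac{x^4a_*^2}{12}.$$
Substituting into (12), we obtain
$$\log\frac{\mathbb P(R\ge x)}{\bar\Phi(x)}\le(1+o(1))\frac{xa_*\omega}\pi-(1-o(1))\frac{x^4a_*^2}{12}\le\frac{(3+o(1))\,\omega^2}{\pi^2x^2}.$$
This is the upper bound.

### Step 5: the extremal example

Take $\mu=(\delta_a+\delta_{-a})/(2a^2)$ with $a=x/(j+3/4)$, where the integer $j$ is chosen so that $a=(6+o(1))\,\omega/(\pi x^3)$. Then $L=a^2$, the scale defined in Step 2 equals $a$, and both (3) and (13) hold. With $\zeta=x+it$,
$$\log\chi(t)=-\frac{itx}2+a^{-2}\Big(e^{-\zeta xa^2/2}\cosh(\zeta a)-e^{-\rho(xa)}\Big).$$
Set $t=2\pi/a+\tau$, and expand using the $2\pi i$-periodicity of $\cosh$. Uniformly for $|\tau|\le x^2$,
$$\chi(t)=\exp\Big(-\frac{2\pi ix}a-\frac{\pi^2x^2}2-\frac{\tau^2}2+o(1)\Big)=(i+o(1))\,\omega\,e^{-\tau^2/2}.$$
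Thus $2\pi/a$ is resonant, and by Step 4 this window contains every resonant point. Using (14) outside the window, we get $I^*=(1+o(1))xa\omega/\pi$. Also $g=(1+o(1))x^4a^2/12$. Formula (12) gives
$$\frac{\mathbb P(R>x)}{\bar\Phi(x)}=1+\frac{(6-3+o(1))\,\omega^2}{\pi^2x^2}.$$
Rescaling the jumps to $\pm1$ leaves $R$ unchanged. ∎

## Appendix D. The balanced test (Theorems 1 and 4, Corollary 3)

Write $x=z$ and $r=n_1=m_1$. Under $H_0$, the $2r$ witness values are exchangeable for every pooled rule. Condition on their multiset. If they are all equal, then $T=0$.

Otherwise, center and scale them to obtain $c_1,\dots,c_{2r}$ with $\sum c_j=0$ and $\sum c_j^2=1$. The group labels form a uniformly random balanced sign vector $\sigma$. Decomposing the sum of squares within and between groups gives
$$T=\frac G{\sqrt{1-G^2/(2r)}},\qquad G=\sum_j\sigma_jc_j .\tag{16}$$
Thus $T\ge x$ if and only if $G\ge y:=x/\sqrt{1+x^2/(2r)}$.

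### D.1 Proof of Theorem 4 and the upper bound in Theorem 1(a)

**Upper bounds.** We use the coupling of Hájek (1960), conditionally on $\sigma$. Draw $K\sim\mathrm{Bin}(2r,1/2)-r$ independently. If $K>0$, flip $K$ uniformly chosen negative signs. If $K<0$, flip $|K|$ uniformly chosen positive signs. The resulting vector $\varepsilon$ is uniform on $\{-1,1\}^{2r}$.

Given $(\sigma,K)$, the sum $G'=\sum\varepsilon_jc_j$ has mean $G(1-|K|/r)$ and variance at most $4|K|/r$. Suppose that $x^2\le\sqrt r$. For any $\sigma$ with $G\ge y$ and any $\delta>0$, Chebyshev's inequality gives
$$\mathbb P(G'<y-\delta\mid\sigma)\le\frac1{\delta^2}\Big(\frac{4\mathbb E|K|}r+\frac{y^2\mathbb EK^2}{r^2}\Big)\le\frac4{\delta^2\sqrt r}.$$
Hence
$$\Big(1-\frac4{\delta^2\sqrt r}\Big)\mathbb P(T\ge x)\le\sup_{\sum a_i^2=1}\mathbb P\Big(\sum\varepsilon_ia_i\ge y-\delta\Big).\tag{17}$$
Letting $r\to\infty$ and then $\delta\to0$, Fact 7 gives $A^{\rm pool}(\alpha)\le3.18\alpha$.

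Next let $\beta=(x^4/r)^{1/6}\le1/8$ and $\delta=\beta/x$. The factor on the left of (17) is $1-4\beta$, and $y-\delta\ge x-2\beta/x$. For $x\ge2$ we have $\bar\Phi(x-2\beta/x)\le e^{4\beta}\bar\Phi(x)$. Theorem 5(b) now gives the finite-sample bound of Theorem 4, and with it the upper bound on $A^{\rm pool}$.

**Lower bound.** Let $P$ be uniform on $[0,1]$ and fix $\ell$. Let $\psi$ be the indicator of the set consisting of $X_n$ and the $\ell$ largest points of the pooled first parts. The kernel $k(u,v)=\psi(u)\psi(v)$ defines a pooled rule, and its witness is $\psi/n_2$ almost surely.

The labels of the $\ell$ selected points converge to independent uniform signs. So $T$ converges in distribution to $\ell^{-1/2}\sum_{i\le\ell}\varepsilon_i$, and Theorem 5(b) applies. ∎

### D.2 The upper bound in Theorem 1(b)

For a held-out rule, condition on the second parts. The differences $d_i=f(X_i)-f(Y_i)$ are then i.i.d. and symmetric. Extend them to an infinite i.i.d. sequence, and put
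$$S_j=\sum_{i\le j}d_i,\qquad V_j^2=\sum_{i\le j}d_i^2,\qquad R_j=S_j/V_j .$$
All the convergences below are uniform in the law of the witness values.

**Pairing.** In the notation of (16), we have $G=R_r\sqrt{1-2H}$, where $H$ is the sum of the products $c_jc_{j'}$ over the $r$ pairs $(X_i,Y_i)$. Given the multiset of values, these pairs form a uniformly random matching.

The sum of $c_ic_jc_kc_l$ over distinct indices equals $3-6\sum c_j^4\le3$. Therefore
$$\mathbb EH^2\le\frac r{2r(2r-1)}+\frac{3r(r-1)}{2r(2r-1)(2r-2)(2r-3)}\le\frac Cr .$$
Since $\mathbb ER_r^2\le1$, formula (16) shows that $T-R_r\to0$ in probability.

**Poissonization.** For $j<l$,
$$R_l-R_j=\frac{S_l-S_j}{V_l}-R_j\Big(1-\frac{V_j}{V_l}\Big).$$
Average first over the signs, and then use the exchangeability of the magnitudes. This gives
$$\mathbb E(R_l-R_j)^2\le2\,\mathbb E\frac{V_l^2-V_j^2}{V_l^2}\le\frac{2(l-j)}l .$$
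For an independent $N\sim\mathrm{Poisson}(r)$, it follows that $\mathbb E(R_N-R_r)^2\le2/\sqrt r$. The nonzero terms among $d_1,\dots,d_N$ form a Poisson process with finite symmetric intensity.

Consequently, $A(\alpha)\le\sup_\mu\mathbb P(R_\mu\ge x-\delta)$ for every $\delta>0$. Apply Theorem 2 with $3+o(1)$ replaced by $3+\eta$, where $\eta>0$ is fixed and $x$ is large. That bound is continuous in $x$, so we may let $\delta\to0$. ∎

### D.3 The lower bounds in Theorem 1

Let $T^0$ be the two-sample statistic computed from the raw real observations in the first parts. Its null distribution is symmetric.

For the kernel $e^{-s(u-v)^2}$, as $s\to0$, the function $f(u)/s$ converges to an affine function of $u$. Its slope is twice the difference between the means of the second parts. So for atomless $P$, the statistic $T$ converges almost surely to $\pm T^0$, with a sign independent of $T^0$. Letting $s\to0$ is equivalent to keeping $s=1$ and rescaling $P$.

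Take Bernoulli observations with mean $\lambda/(2r)$, add independent uniform noise, and let the noise scale tend to zero. By Fatou's lemma, the supremum of the size is at least the probability, under the Bernoulli law, that $T^0>x$ with a nonzero denominator.

As $r\to\infty$, the numbers of ones in the first parts converge to independent $\mathrm{Poisson}(\lambda/2)$ variables $N_1,N_2$. When these are not both zero, $T^0$ converges to $(N_1-N_2)/\sqrt{N_1+N_2}$. Hence
$$A(\alpha)\ge\mathbb P(R_\mu>x),\qquad\mu=\tfrac\lambda2(\delta_1+\delta_{-1}).$$
Theorem 2 now completes the proof of (b).

For (a), fix $x>0$, and let $\lambda\to\infty$ along a sequence with $x\sqrt\lambda\equiv\theta\pmod2$. For $N\sim\mathrm{Poisson}(\lambda)$, the local limit theorem shows that $\sqrt N-\sqrt\lambda$ and the parity of $N$ converge jointly to $Z/2$ and an independent fair bit. Apply Fact 10 conditionally on $N$, and use $\langle u/2\rangle+\langle(u+1)/2\rangle=\langle u\rangle$. This gives
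$$\frac{\sqrt\lambda}{\varphi(x)}\big(\mathbb P(R_\mu>x)-\bar\Phi(x)\big)\to\mathbb E\Big\langle\theta+\frac{xZ}2\Big\rangle=-\sum_{j\ge1}\frac{\sin(2\pi j\theta)}{\pi j}\,e^{-\pi^2j^2x^2/2}.$$
The limit is a nonzero odd function of $\theta$, so it is positive for some $\theta$. Thus $A(\alpha)>\alpha$. ∎

### D.4 Proof of Corollary 3

Student's two-sample test rejects when $T^0\ge x_r$, for a deterministic sequence $x_r\to x$. Sections D.1–D.3 apply with the identity as witness, and their arguments are unaffected by a converging threshold.

The one-sample test rejects when $R_r\ge x_r'$, where $x_r'\to x$ and $R_r$ is computed from the observations themselves. Fact 7 and the Poissonization step give the upper bounds. The symmetric law on $\{-1,0,1\}$ with total mass $\lambda/r$ on $\pm1$ has the same limit $R_\mu$ as in D.3, which gives the lower bounds. ∎

## Appendix E. The unbalanced test (Theorem 6)

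**Properties of $\kappa$.** Pinsker's inequality gives $\kappa(p)\ge4\min\{p,q\}^2$. At $u=p+\delta$, the ratio defining $\kappa$ equals
$$1+\frac{2(q-p)}{3pq}\,\delta+O(\delta^2).$$
So $\kappa(1/2)=1$, and $\kappa(p)<1$ for $p\ne1/2$. The choices $u=0$ and $u=1$ give the logarithmic bound.

**Upper bound.** Put $N=n_1+m_1$, and normalize the witness values to $c_1,\dots,c_N$ as in Appendix D. Let $B_j$ indicate membership of the $X$-group, and set
$$S=\sum c_j(B_j-p),\qquad W=\sum c_j^2\,v(B_j)\in\big[\min\{p,q\}^2,\,1\big].$$
Direct expansion gives $T=S/(W+o(1)+O(S^2/N))^{1/2}$ as $n\to\infty$, and $\mathbb ES^2\le1$.

Couple the $B_j$ with independent Bernoulli($p$) variables by adding or deleting a uniformly random set of $o_P(N)$ indices. A set of size $k$ changes $S$ by at most $k/N$ in mean square, and changes $W$ by at most $k/N$ in mean absolute value. Up to an error in $T$ that tends to zero in probability uniformly, we may therefore study $S/\sqrt W$ with independent $B_j$.

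For real $s$, the variational formula for relative entropy and the definition of $\kappa$ give
$$\log\mathbb E\exp\Big(s(B_j-p)-\frac{s^2v(B_j)}{2\kappa}\Big)=\max_{u\in[0,1]}\Big\{s(u-p)-\frac{s^2v(u)}{2\kappa}-\mathrm{kl}(u,p)\Big\}\le0 .$$
Hence $\mathbb E\exp(\theta S-\theta^2W/(2\kappa))\le1$ for every $\theta$. Following de la Peña, Klass and Lai (2004), average over $\theta\sim N(0,x^2)$ to get
$$\mathbb E\Big[(1+x^2W/\kappa)^{-1/2}\exp\Big(\frac{x^2S^2}{2(1+x^2W/\kappa)}\Big)\Big]\le1 .$$
On $\{S\ge x\sqrt W\}$ the exponent is at least $\kappa x^2/2-\kappa^2/(2W)$. So $\mathbb P(S\ge x\sqrt W)\le C_p\,x\,e^{-\kappa x^2/2}$ for $x\ge1$. This proves $A_p^{\rm pool}(\alpha)\le\alpha^{\kappa+o(1)}$.

**Lower bound.** Fix $u\ne p$ and $\eta>0$, and let $\lambda=\lceil(1+\eta)z^2v(u)/(u-p)^2\rceil$. Take $P$ Bernoulli with mean $\lambda/N$, and use the Gaussian kernel. On $\{0,1\}$ the witness is affine. So $T$ equals the raw statistic $T^0$ times the sign of the difference between the means of the second parts.

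As $n\to\infty$, the counts of ones in the first parts converge to independent Poisson variables $N_1,N_2$ with means $\lambda p$ and $\lambda q$. The statistic $T^0$ converges in distribution to
$$\frac{qN_1-pN_2}{\sqrt{q^2N_1+p^2N_2}} .$$
Consider the event $N_1=\lfloor u\lambda\rfloor$, $N_1+N_2=\lambda$. For large $z$, the limit has absolute value greater than $z$ on this event. By Stirling's formula, the event has probability $\exp(-\lambda\,\mathrm{kl}(u,p)+o(\lambda))$.

The second parts are independent of the first. By the central limit theorem for their Poisson counts, they give the required sign with probability tending to $1/2$ as $\lambda\to\infty$. Letting $\eta\to0$ and optimizing over $u$ gives $A_p(\alpha)\ge\alpha^{\kappa+o(1)}$. Since $A_p\le A_p^{\rm pool}$, the theorem follows. ∎
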